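# ANS: On Outlier-Free Inputs, Deep Spectrally Bounded Networks Have Truly Subquadratic Sketches Exactly for Polynomial Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-feature layers such as EUGens aim to remove the quadratic cost of dense layers, but their variance bounds are vacuous when input coordinates have constant size. We determine when a whole network can nevertheless be made subquadratic. We consider networks of width $d$ with $L$ hidden layers and one averaged output. Spectral norms are bounded by a sufficiently large constant, the activation is Lipschitz up to a polynomial factor, and inputs and pre-activations have Gaussian-type tails.

For polynomial activations of degree $k\ge2$ and $L\ge2$, we introduce **A**lternating **N**euron **S**ampling (ANS). It estimates the output without bias and with variance $\varepsilon^2\in[1/d,1]$ in time and space
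$$d^2(\varepsilon^2d)^{-1/\tau}\,\mathrm{polylog}\,d,\qquad \tau=k^{L-1}+k^{L-3}+\cdots.$$
We prove that this size is optimal, up to logarithms, among **all** unbiased sketches. For **every** non-polynomial activation and $L\ge3$, we prove that constant accuracy requires $d^{2-o(1)}$ bits in the worst case, even for biased or distilled models. With two hidden layers, every such activation admits a biased sketch of truly subquadratic size.

## 1 Introduction

A dense layer of width $d$ has $d^2$ weights, and much work on efficient inference tries to avoid storing and reading all of them. Kim et al. [1] replace such layers by EUGens, which use $m\ll d$ random features and are unbiased for polynomial activations. They ask for an efficient unbiased construction beyond polynomials.

Their analysis concerns one neuron. At the usual scaling, a weight row has norm about $1$ and the input has norm about $\sqrt d$. For an activation of degree $k$, their variance formula is then of order $d^k/m$, so it certifies no saving. This leaves the motivating question open even for polynomials: *can an arbitrary dense network, with no low-rank structure, be replaced by a model of size $d^{2-\gamma}$ for some $\gamma>0$?*

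We answer this for networks of fixed depth with bounded spectral norms and an averaged output, on the outlier-free inputs defined in Section 3. The lower bounds require the norm bound to be a large enough constant. Our contributions are the following.

- **A subquadratic estimator.** For polynomial activations, ANS is unbiased and reaches any constant accuracy in time and space $\tilde O(d^{2-1/\tau})$ (Theorem 3.1). Individual neurons are estimated poorly, but their errors cancel in the output.
- **The exact exponent.** No unbiased sketch is smaller by more than logarithmic factors (Theorem 3.2). For quadratic activations and $L=2,3,4$, the optimal sizes are $d^{3/2}$, $d^{9/5}$ and $d^{19/10}$.
- **Polynomials are necessary.** With three or more hidden layers, ReLU, GELU, Softplus, tanh and all other admissible non-polynomial activations require $d^{2-o(1)}$ bits at constant accuracy (Theorem 3.3). This covers pruning, quantization, trained features and distillation.
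- **The depth threshold is sharp.** With two hidden layers, every admissible activation has a biased sketch of size $O(d^{2-\gamma})$ at each constant accuracy (Theorem 3.4).

Appendix A contains all proofs.

## 2 Related Work

Products of independent projections give unbiased features for polynomial kernels [2]. SNNKs [3], EUGens [1] and the recent rational linearization [4] use random features to separate the weights of a layer from its input. Their guarantees are per neuron and deteriorate with the norms of both.

Network-level compression results often use additional structure, such as noise stability [5] or a fixed input dimension [6]. The closest work is that of Daniely and Granot [7], whose approximate description length measures the size of unbiased sketches. We use their idea of tracking the spectral norm of the covariance, and their rule for products of independent estimators. For weights of full stable rank their bound is $\tilde O(d^2)$, at an accuracy corresponding to $\varepsilon=d^{-1/2}$ here. For polynomial activations, we determine the trade-off from that point to constant accuracy.

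Several ideas come from sketching and statistics. Vertex covers govern the sketching complexity of subgraph counting [8]. Hypercontractive one-way lower bounds appear in [9, 10], and moment matching is a standard method for functional estimation [11]. Li and Woodruff [12] found a related split between even and other Schatten norms in streams. Their near-maximal bound is reached as the error tends to zero, whereas ours holds at one fixed error. We also use the Gaussian conditioning technique of [13].

## 3 Alternating Neuron Sampling (ANS) and Its Limits

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\circ$ for the entrywise product. An activation $f$ is *admissible* if, for some $C$,
$$|f(s)-f(t)|\le C(1+|s|+|t|)^C|s-t|\quad\text{for all }s,t.$$
Polynomials and Lipschitz functions are admissible.

Fix $B\ge2$. A *network* has matrices $W_l\in\mathbb R^{d\times d}$ with $\|W_l\|\le B$, and vectors $b_l,v\in[-B,B]^d$. It computes
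$$h_0=x,\qquad y_l=W_lh_{l-1}+b_l,\qquad h_l=f(y_l)\quad(1\le l\le L),\qquad F(x)=\tfrac1d\langle v,h_L\rangle .$$
An input $x$ is *outlier-free* for the network if each $y\in\{x,y_1,\dots,y_L\}$ satisfies
$$\frac1d\sum_{i=1}^d \exp\big(y[i]^2/B^2\big)\le2. \tag{1}$$
Vectors with Gaussian-like entries of constant size satisfy this for large $B$.

A *sketch of size $S$* has an encoder, which maps a network to $S$ bits, and a decoder, which maps these bits and $x$ to a number $\hat F(x)$. They share free randomness $\omega$ and have unlimited computing power. The sketch is *$\varepsilon$-accurate* if $\mathbb E(\hat F(x)-F(x))^2\le\varepsilon^2$ for every network and outlier-free input. It is *unbiased* if $\mathbb E\hat F(x)=F(x)$ for all such pairs. Constants $C$ may depend on $f,L,B$, and $d$ is large.

**The ANS estimator.** Let $f(t)=\sum_{r=0}^ka_rt^r$ and $m\le d$. Start from $\hat h_0=x$. At layer $l$, take $k$ independent copies $\hat h^{(1)},\dots,\hat h^{(k)}$ of $\hat h_{l-1}$ and put
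$$\hat y^{(c)}=\tilde W_l^{(c)}\hat h^{(c)}+\tilde b_l^{(c)},\qquad g=\sum_{r=0}^ka_r\,\hat y^{(1)}\circ\dots\circ\hat y^{(r)}.$$
A tilde denotes independent unbiased rounding of each entry to a neighbouring multiple of $1/d$. With independent uniform indices $i_1,\dots,i_m$, set
$$\hat h_l=\frac dm\sum_{s=1}^m g[i_s]\,e_{i_s}\quad(l\text{ odd}),\qquad \hat h_l=g\quad(l\text{ even}).$$
The output is $\hat F(x)=\langle\tilde v,\hat h_L\rangle/d$. All random choices are made before $x$ is seen.

**Inference time complexity.** Each copy of an odd layer needs only $m$ rows of its matrix. Each copy of an even layer receives an $m$-sparse vector and needs only $m$ columns. ANS therefore uses $O(k^Lmd)$ arithmetic operations and $O(k^Lmd\log d)$ bits.

Define
$$\tau=\sum_{l\le L,\ l\text{ odd}}k^{L-l}.$$

> **Theorem 3.1 (Polynomial networks have subquadratic unbiased sketches).** Let $f$ be a polynomial of degree at most $k$, with $k\ge2$. On outlier-free inputs, ANS is unbiased and
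> $$\operatorname{Var}\hat F(x)\le \frac{C(\log d)^{k^L}}{d}\Big(\frac dm\Big)^{\tau}.$$
> Hence, for $d^{-1/2}\le\varepsilon\le1$, there is an unbiased $\varepsilon$-accurate sketch with size and inference time at most $d^2(\varepsilon^2d)^{-1/\tau}\log^Cd$.

> **Theorem 3.2 (The exponent is optimal).** Let $f$ be a polynomial of degree exactly $k\ge2$, let $L\ge2$, and let $B\ge B_0(f,L)$. For $d^{-1/2}\le\varepsilon\le1$, every unbiased $\varepsilon$-accurate sketch has size at least $d^2(\varepsilon^2d)^{-1/\tau}/\log^Cd$.

> **Theorem 3.3 (No other activation admits polynomial savings).** Let $f$ be admissible and not a polynomial, let $L\ge3$, and let $B\ge B_0(f)$. For every $\gamma>0$ and all large $d$, every $1$-accurate sketch, biased or not, has size at least $d^{2-\gamma}$.

> **Theorem 3.4 (Two hidden layers are an exception).** Let $f$ be admissible and $L=2$. For every $B$ and fixed $\varepsilon>0$, there are $\gamma>0$ and an $\varepsilon$-accurate sketch with size and inference time $O(d^{2-\gamma})$.

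Thus, for admissible $f$, $L\ge3$, large $B$ and fixed $\varepsilon\le1$, **sketches of size $d^{2-\Omega(1)}$ exist if and only if $f$ is a polynomial.**

The idea behind Theorem 3.3 is to hide a label in the distribution of a latent vector. Rare, very large entries make any prescribed number of its moments independent of the label. These entries would violate (1) if they reached a neuron. We cancel them with a second signal, carried by a high-degree component of $f$. This component can be arbitrarily weak, since the large entries have arbitrarily small total energy. A small sketch detects neither the label nor the cancelling signal.

**Remark I.** The exponent $\tau$ is the vertex cover number of the complete $k$-ary tree of height $L$. ANS samples the vertices of a minimum cover, namely the odd levels. The lower bound hides matrices on the edges of a maximum matching.

**Remark II.** The proof of Theorem 3.3 uses only the average error under an input distribution determined by the network. The bound therefore holds when a student of fixed architecture is trained with full knowledge of both the teacher and the data distribution.

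**Remark III.** For whole networks at the usual scaling, Theorem 3.3 answers the question of [1] negatively, if efficiency means size $d^{2-\Omega(1)}$ with bounded variance. It says nothing against estimating a single neuron whose weight and input both have constant norm.

## 4 Conclusion

For deep spectrally bounded networks on outlier-free inputs, the restriction to polynomial activations in the theory of EUGens reflects a real boundary. Polynomial networks have unbiased sketches of optimal size $\tilde\Theta(d^{2-1/\tau})$ at constant accuracy. Every other admissible activation needs almost quadratic size in the worst case. Polynomial savings for such activations must use further structure in the weights or the data.

## Appendix A: Proofs of the Theoretical Results

We use four known facts. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

**(F1) Hypercontractivity** [14, Chapter 9]. A polynomial $Z$ of degree $r$ in independent uniform signs satisfies $\|Z\|_q^2\le q^r\|Z\|_2^2$ for $q\ge2$. A function $g$ on the cube satisfies $\sum_I\rho^{2|I|}\hat g(I)^2\le\|g\|_{1+\rho^2}^2$ for $0\le\rho\le1$.

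**(F2) Restricted isometry** [15], [16, Theorem 12.31]. Let an $n\times N$ matrix with entries $\pm1$ have i.i.d. rows whose second-moment matrix is the identity. With probability at least $1-N^{-\ln^3N}$, every submatrix with at most $cn/\ln^4N$ columns has squared norm at most $2n$. Here $c>0$ is absolute.

**(F3)** An $n\times n$ matrix of independent uniform signs or standard Gaussians has norm at most $3\sqrt n$ with probability $1-e^{-\Omega(n)}$.

**(F4) Schur's inequality.** For positive semidefinite $X,Y$, we have $\|X\circ Y\|\le\max_iX_{ii}\,\|Y\|$.

In the lower bounds, a random network that violates the norm constraints is assigned an arbitrary fixed encoding.

### A.1 Proof of Theorem 3.1

Unbiasedness follows by induction from the independence of the copies. For a random vector $X$, put $u(X)=\|\operatorname{Cov}X\|+|\mathbb EX|_\infty^2$. By (1), all entries of $x$ and the $y_l$ have square at most $K=B^2\ln(2d)$.

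*Linear step.* Rounding adds to $W\operatorname{Cov}(\hat h)W^\top$ a diagonal matrix with entries at most $(\mathbb E|\hat h|^2+1)/d^2$. Since $\mathbb E|\hat h|^2\le d\,u(\hat h)$, we get $u(\hat y)\le C(u(\hat h)+K)$.

*Product step* (as in [7]). For independent $X,Y$, let $D_X,D_Y$ be the diagonal matrices of their means. Then
$$\operatorname{Cov}(X\circ Y)=D_X(\operatorname{Cov}Y)D_X+D_Y(\operatorname{Cov}X)D_Y+\operatorname{Cov}X\circ\operatorname{Cov}Y.$$
By (F4), $u(X\circ Y)\le u(X)u(Y)$. The triangle inequality for standard deviations gives $u(g)\le C(1+u(\hat y))^k$.

*Sampling step.* Given $g$, the sampled vector has mean $g$ and covariance at most $(d/m)\operatorname{diag}(g\circ g)$. Sampling therefore multiplies $u$ by at most $2d/m$.

A factor $d/m$ introduced at layer $l$ is raised to the power $k^{L-l}$ by the later layers. Thus $u(\hat h_L)\le CK^{k^L}(d/m)^\tau$, and $\operatorname{Var}\hat F\le Cu(\hat h_L)/d$. For the last claim, take $m=\lceil d(\varepsilon^2d)^{-1/\tau}\rceil$ and average polylogarithmically many independent sketches. ∎

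### A.2 Proof of Theorem 3.2

**The hard network.** Take the complete $k$-ary tree with leaves at level $0$ and root at level $L$. Give each non-root vertex $c$ an independent uniform matrix $A_c\in\{\pm n^{-1/2}\}^{n\times n}$. Give each leaf an independent uniform input block $h_{\rm leaf}\in\{\pm1\}^n$. Define
$$h_u=\mathop{\bigcirc}_{c\text{ child of }u}(A_ch_c),\qquad F=\frac1n\langle\mathbf 1,h_{\rm root}\rangle,$$
where the product is entrywise. The polarization identity
$$\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,f\Big(\sum_c\sigma_ct_c\Big)=2^kk!\,a_k\,t_1\cdots t_k$$
realizes each vertex with $2^kn$ neurons. After padding with zeros, this is a network of width $d$ with $n=\Theta(d)$. If all $\|A_c\|\le3$, it obeys the norm constraints for large $B$.

For large $B$, the input is outlier-free with probability $1-O(n^{-4})$. To see this, suppose that $|h_c|^2\le C_1n$. Given $h_c$, the entries $t_i$ of $A_ch_c$ are i.i.d. and subgaussian, so $\mathbb Ee^{8t_i^2/C_2^2}\le3/2$ for some $C_2$ depending only on $C_1$. An eighth-moment bound gives $\frac1n\sum_ie^{t_i^2/C_2^2}\le2$ with probability $1-O(n^{-4})$. When this holds for all children of $u$, convexity gives (1) for the signed sums with constant $kC_2$, and Hölder's inequality gives $|h_u|^2=O(n)$. Induction on the level proves the claim.

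Let $R_u\in\mathbb R^{n\times n^k}$ have as its $i$th row the tensor product of the $i$th rows of the children's matrices. Put
$$T_{\rm leaf}=I,\qquad T_u=R_u\bigotimes_cT_c,\qquad \Phi=T_{\rm root}^\top\mathbf 1/\sqrt n.$$
If $X$ is the tensor product of all input blocks, then $F=\langle\Phi,X\rangle/\sqrt n$ and $\mathbb EXX^\top=I$. By induction $\mathbb ET_uT_u^\top=I$, so $\mathbb EF^2=1/n$.

Call $A_c$ *secret* if $c$ is the first child of a vertex at an odd level, and *public* otherwise. Let $\mathcal P$ be the event that:

1. every public matrix has norm at most $3$;
2. for every $u$ at an even level $\ge2$, any $s$ columns of $R_u$ form a matrix of squared norm at most $2n^{1-k}$, where $s=\Theta(n/\log^4n)$ is given by (F2).

This event depends only on public matrices. By (F2) and (F3), it has probability $1-O(n^{-4})$.

**Lemma A.1.** Fix public matrices in $\mathcal P$. Let $n^{-1/2}\le p\le1$ and $q=pn^2$. For every fixed unit vector $\theta$,
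$$\|\langle\theta,\Phi\rangle\|_q^2\le p^\tau\log^Cn,$$
where the norm is taken over the secret matrices.

*Proof.* For a random matrix $T$, define $\alpha(T)=\sup_{|\theta|=1}\big\||T\theta|\big\|_q^2$. Minkowski's inequality in $L^{q/2}$, applied to the slices of $\theta$, gives $\alpha(T\otimes I)\le\alpha(T)$. Conditioning then gives
$$\alpha(T\otimes T')\le\alpha(T)\alpha(T')\quad\text{for independent }T,T'. \tag{2}$$

For a vertex $c$ at an odd level, row $j$ of $R_c$ is the tensor product of row $j$ of a secret matrix $A_c^*$ and row $j$ of a public matrix $R'_c$. The latter is built from $k-1\ge1$ public factors. The Gram matrices of $R_c$ and $R'_c$ are entrywise products of Gram matrices with unit diagonal. By (F4), $\|R_c\|,\|R'_c\|\le3$ for every value of $A_c^*$.

Let $u$ be at an even level $\ge2$, with children $c$ and grandchildren $g$. We claim that
$$\alpha(T_u)\le Cp^k\log^4n\prod_g\alpha(T_g). \tag{3}$$
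Condition on $\Theta=(\bigotimes_gT_g)\theta$, which is independent of the $A_c^*$. For a unit vector $a\in\mathbb R^n$,
$$\langle a,T_u\theta\rangle=\Big\langle P,\Big(\bigotimes_cR_c\Big)\Theta\Big\rangle,\qquad P=R_u^\top a.$$
Write $P=P'+P''$, where $P'$ keeps the $s$ entries of largest magnitude. On $\mathcal P$,
$$|P'|^2\le2n^{1-k},\qquad |P''|_\infty^2\le|P'|^2/s\le Cn^{-k}\log^4n.$$
The squared contribution of $P'$ is at most $2\cdot9^kn^{1-k}|\Theta|^2\le Cp^k|\Theta|^2$, since $k\ge2$ and $p\ge n^{-1/2}$.

The contribution of $P''$ equals
$$Z=\sum_{i,j\in[n]^k}P''_j\,\Xi_{i,j}\prod_cA_c^*[j_c,i_c],\qquad \Xi=\Big(\bigotimes_c(I\otimes R'_c)\Big)\Theta.$$
Its monomials are distinct and have degree $k$ in the secret signs, and $|\Xi|\le3^k|\Theta|$. By (F1),
$$\|Z\|_q^2\le q^kn^{-k}|P''|_\infty^2|\Xi|^2\le Cp^k\log^4n\,|\Theta|^2.$$
The norm $|T_u\theta|$ is at most twice the maximum of $\langle a,T_u\theta\rangle$ over a $\frac12$-net of the sphere with at most $5^n$ points. In $L^q$, this maximum costs a factor $5^{n/q}\le5$. Removing the conditioning and applying (2) proves (3).

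Let $\tau_l$ be the value of $\tau$ for depth $l$, with $\tau_0=0$. For even $l$ we have $\tau_l=k+k^2\tau_{l-2}$. So (3) gives $\alpha(T_u)\le p^{\tau_l}\log^Cn$ at every even level $l$, which proves the lemma for even $L$.

For odd $L$, condition on $\Theta=(\bigotimes_cT_c)\theta$, where $c$ ranges over the children of the root. Then $\langle\theta,\Phi\rangle$ is linear in the signs of $A^*_{\rm root}$. Its coefficients have squared norm $n^{-2}|(I\otimes R'_{\rm root})\Theta|^2\le9n^{-2}|\Theta|^2$. By (F1) and (2),
$$\|\langle\theta,\Phi\rangle\|_q^2\le9p\prod_c\alpha(T_c).$$
Since $\tau_L=1+k\tau_{L-1}$, the lemma follows. ∎

**From moments to size.** Take an unbiased $\varepsilon$-accurate sketch with $\varepsilon\le1$ and $S\le q=pn^2$. Let $U$ be its output clipped to $[-n,n]$. Let $\mathcal G\subseteq\mathcal P$ be the event that, in addition, all $\|A_c\|\le3$ and the input is outlier-free. It has probability $1-O(n^{-4})$.

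On $\mathcal G$ we have $|F|\le C$, so $|\mathbb E_\omega U-F|\le\mathbb E_\omega\hat F^2/n\le C/n$. Also $\|F\|_4^2\le C/n$ by (F1). Using Cauchy–Schwarz outside $\mathcal G$, we obtain
$$\mathbb E[UF\mathbf 1_{\mathcal P}]\ge\frac1n-O(n^{-3/2}),\qquad \mathbb EU^2\le\varepsilon^2+\frac2n. \tag{4}$$

Fix $\omega$ and public matrices in $\mathcal P$. Each message $M$ defines a function $U_M(x)$ and a vector $\theta_M=\mathbb E_x[U_M(x)X]$. Bessel's inequality gives $|\theta_M|^2\le\mathbb E_xU_M^2$, and $\mathbb E_x[U_MF]=\langle\theta_M,\Phi\rangle/\sqrt n$. There are at most $2^q$ messages, so Lemma A.1 gives
$$\mathbb E\max_{M:\,\theta_M\neq0}\frac{\langle\theta_M,\Phi\rangle^2}{|\theta_M|^2}\le4p^\tau\log^Cn.$$
Combining this with (4) by Cauchy–Schwarz yields
$$1\le\Lambda\,p^\tau(\varepsilon^2n+1),\qquad\Lambda=\log^Cn. \tag{5}$$

Now apply (5) to the average of $r=\lceil4\Lambda\rceil$ independent copies of a given sketch. This average has size $rS$ and variance at most $\varepsilon^2/r$.

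- If $rS\le n^{3/2}$, take $p=n^{-1/2}$. Since $\tau\ge2$, the right side of (5) is at most $1/4+\Lambda/n$, a contradiction.
- If $rS\ge n^2$, the theorem already holds.
- Otherwise take $p=rS/n^2$. Then $p^\tau\ge1/(C\Lambda\varepsilon^2d)$, as required. ∎

### A.3 Proof of Theorem 3.3

We first show that a short message about a random mask cannot separate distributions with matching moments. Call a channel $z\mapsto V$ on $\{\pm1\}^n$ *$c$-bounded* if its densities $q_V(z)$ with respect to some probability measure $Q_0$ are at most $2^c$.

**Lemma A.2.** Let $z$ be uniform and let $V$ be the output of a $c$-bounded channel, with $c\ge4$. Fix $\mu,\lambda\in\mathbb R^n$. Independently of $(z,V)$, draw independent signs $u_l$ with means $\frac12\sin(\mu_l+\lambda_lt)$. Let $K_t$ be the law of $(V,z\circ u)$.

Let $\nu$ be a signed measure on $[-T,T]$ with $\|\nu\|_1\le2$ that annihilates polynomials of degree at most $R$. If $\beta=eT|\lambda|_\infty\le c^{-1/2}$, then
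$$\Big\|\int K_t\,d\nu(t)\Big\|_1\le8(\beta\sqrt c)^{R+1}.$$

*Proof.* Put $a_l(t)=\sin(\mu_l+\lambda_lt)-\sin\mu_l$, so that $|a_l(t)|\le\beta$. Choose a uniform subset $J\subseteq[n]$. We can generate $u_l$ with mean $a_l(t)$ for $l\in J$ and with mean $\sin\mu_l$ otherwise. Condition on $J$ and on $z_l,u_l$ for $l\notin J$. Their law does not depend on $t$, and the channel from $z_J$ remains $c$-bounded.

With respect to $Q_0$ and the uniform measure on $D\in\{\pm1\}^J$, the signed measure in question has density
$$\sum_{I\subseteq J}\hat q_V(I)\,\Delta(I)\prod_{l\in I}D_l,\qquad \Delta(I)=\int\prod_{l\in I}a_l(t)\,d\nu(t).$$
If $|I|>R$, then $|\Delta(I)|\le2\beta^{|I|}$. If $|I|\le R$, the Taylor coefficients of the product are dominated by those of $e^{R|\lambda|_\infty t}$. The terms of degree at most $R$ integrate to zero, so
$$|\Delta(I)|\le2\sum_{r>R}\frac{(R|\lambda|_\infty T)^r}{r!}\le2\sum_{r>R}\beta^r\le4\beta^{R+1}.$$
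With $\rho=c^{-1/2}$, both cases give $|\Delta(I)|\le4(\beta/\rho)^{R+1}\rho^{|I|}$.

By Parseval's identity and (F1), the $L^1$ norm in $D$ is at most
$$4(\beta/\rho)^{R+1}\|q_V\|_{1+\rho^2}\le4(\beta/\rho)^{R+1}\,2^{c\rho^2}\|q_V\|_1^{1/(1+\rho^2)}.$$
Integrate over $V$, using Jensen's inequality and $\int\|q_V\|_1\,dQ_0=1$. ∎

**Step 1: constants depending only on $f$.** Let $N$ be standard Gaussian with density $\varphi$, and put $f_s(y)=\mathbb Ef(y+sN)$ for $s>0$. This function is real analytic, and its derivatives have polynomial growth. It is not a polynomial, because Gaussian convolution is injective on functions of polynomial growth and maps polynomials onto polynomials.

For any non-polynomial real-analytic $H$ and any $R$, there is a function $\psi$ supported on $[-1,1]$ with
$$|\psi|\le1,\qquad\mathbb E[\psi(N)N^r]=0\quad(0\le r\le R),\qquad\mathbb E[\psi(N)H(N)]>0. \tag{6}$$
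Indeed, take a small multiple of the residual of $H$ after projection onto polynomials of degree at most $R$ in $L^2([-1,1],\varphi)$.

Put $\kappa_0=1/(2e)$ and $s_0^2=1+\kappa_0^{-2}$. Choose $b$ with $g_0=\mathbb Ef'_{s_0}(b+N)\ne0$, and define $\delta_0>0$ by
$$\delta_0^2=\mathbb Ef\big(b+\sqrt{1+s_0^2}\,N\big)^2.$$
Let $\psi_0$ satisfy (6) with $R=2$ and $H(t)=f_{\delta_0}(g_0t)$. Put $\Gamma=\mathbb E[\psi_0(N)f_{\delta_0}(g_0N)]>0$.

**Step 2: matching moments with little energy.** Fix $\gamma\in(0,1)$ and $R=\lceil4/\gamma\rceil$. For a large constant $T$, solve the Vandermonde system
$$\sum_{i=1}^{R+1}c_i(iT)^r=-2\,\mathbb E[\psi_0(N)N^r],\qquad0\le r\le R.$$
The right side vanishes for $r\le2$, so $c_i=O_R(T^{-3})$. Define positive measures
$$\nu_\pm=T^{-3}\boldsymbol\delta_T+\sum_i\max(\pm c_i,0)\,\boldsymbol\delta_{iT},$$
where $\boldsymbol\delta$ denotes a point mass. They have the same mass $\pi=O_R(T^{-3})$ and the same second moment, which is $O_R(1/T)$.

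Define a pair $(t,o)\sim\Pi_\pm$ as follows. With probability $1/(1+\pi)$, draw $t$ with density $(1\pm\psi_0)\varphi$ and set $o=0$. Otherwise set $t=0$ and draw $o\sim\nu_\pm/\pi$.

The two laws of $t+o$ have equal moments through order $R$, and their difference has compact support. The numbers $s_t^2=\mathbb Et^2$ and $s_o^2=\mathbb Eo^2>0$ do not depend on the sign. As $T\to\infty$, they tend to $1$ and $0$ respectively.

**Step 3: cancelling the large entries.** Let $\psi$ satisfy (6) for this $R$ and $H=f_{s_0}(b+\cdot)$. Put $g_1=\mathbb E[\psi(N)f_{s_0}(b+N)]>0$.

Take independent $A\sim\mathcal N(0,s_t^2)$ and $O\sim\mathcal N(0,s_o^2)$. For a parameter $\alpha$, draw $\eta$ with conditional density
$$\big(1+\sin(\alpha O)\psi(\eta)\big)\varphi(\eta). \tag{7}$$
By (6), $s^2:=\mathbb E(A+O+\eta)^2=s_t^2+s_o^2+1$. With $N$ independent of these variables, define
$$\kappa=\tfrac12e^{-s^2/2},\qquad Y=f(b+A+O+\eta+N/\kappa),$$
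$$g_t=\frac{\mathbb E[AY]}{s_t^2},\qquad g_o=\frac{\mathbb E[OY]}{s_o^2},\qquad\delta^2=\mathbb EY^2.$$
By Gaussian integration by parts, $g_t$ and $g_o$ are the expected partial derivatives in $A$ and $O$ of
$$\int\big(1+\sin(\alpha O)\psi(\eta)\big)f_{1/\kappa}(b+A+O+\eta)\,\varphi(\eta)\,d\eta.$$
As $T\to\infty$, dominated convergence gives, uniformly for bounded $\alpha$,
$$g_t\to g_0,\qquad g_o\to g_0+\alpha g_1,\qquad\delta\to\delta_0.$$
For large $T$, the intermediate value theorem gives an $\alpha$ within distance $1$ of $-g_0/g_1$ for which **$g_o=0$ exactly**.

Put $m_\pm=\mathbb E_{\Pi_\pm}f(g_tt+\delta N)$. Then $m_+-m_-\to2\Gamma$. Fix $T$, and the corresponding $\alpha$, so that
$$s^2\le3,\qquad|g_t|\le|g_0|+1,\qquad\delta\le\delta_0+1,\qquad m_+-m_-\ge\Gamma. \tag{8}$$
These bounds do not depend on $\gamma$. From now on, only $d$ tends to infinity.

**Step 4: the network and its input.** Let $n$ be a power of two with $4n\le d<8n$. Take independent $n\times n$ matrices $G,G'$ of standard Gaussians and $Z$ of uniform signs. Let $\mathsf H$ be a Hadamard matrix of order $n$. For a uniform label $\sigma\in\{\pm\}$, generate the input as follows.

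1. Draw $(t_i,o_i)\sim\Pi_\sigma$ independently for $i\le n$.
2. Put $A=G't/\sqrt n$ and $O=G'o/\sqrt n$. Draw each $\eta_j$ independently from (7) with $O=O_j$, and put $a=A+O+\eta$.
3. Draw independent signs $u_l$ with means $\frac12\sin((Ga)_l/\sqrt n)$.
4. Draw a uniform $j\in[n]$. Put $z=Ze_j$, $D=z\circ u$ and $x=(\mathsf He_j,D,0)$.

The matrix $Z\mathsf H^\top/n$ has norm $\|Z\|/\sqrt n$ and maps $\mathsf He_j$ to $z$. Since $f$ is continuous and not affine, there are $b',r$ with $\chi=f(b'+2r)+f(b'-2r)-2f(b')\neq0$. For signs $z_l,D_l$,
$$\sum_{\sigma_1,\sigma_2\in\{\pm1\}}\sigma_1\sigma_2\,f\big(b'+r(\sigma_1z_l+\sigma_2D_l)\big)=\chi\,z_lD_l.$$
So $u$ is a linear function of a first hidden layer with $4n$ neurons. A sign is copied through a further layer by $f(b''+r'u_l)-f(b''-r'u_l)$, which is a nonzero multiple of $u_l$ for suitable $b'',r'$. Use $L-3$ such layers. The last two hidden layers and the output are
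$$y=\frac{G^\top u}{\kappa\sqrt n}+b\mathbf 1,\qquad h=f(y),\qquad y'=\frac{G'^\top h}{\sqrt n},\qquad F=\frac{8}{\Gamma n}\sum_if(y'_i).$$
By (F3) and (8), the norm constraints hold with probability $1-o(1)$ for some $B_0(f)$.

**Step 5: the output reveals the label.** Below, $o_P(1)$ denotes a scalar tending to zero in probability. Given $(t,o)$, the triples $(A_j,O_j,\eta_j)$ are i.i.d. Since $t\perp o$, they follow the model of Step 3 with variances $|t|^2/n\to s_t^2$ and $|o|^2/n\to s_o^2$. In particular, $|a|^2/n\to s^2$ in probability.

The signs $u$ depend on $G$ only through $Ga$. Given $(t,o,G',\eta,Ga,u)$, the component of $G^\top u/\sqrt n$ orthogonal to $a$ is therefore standard Gaussian on $a^\perp$. Its coefficient along $a$ is
$$\frac{\langle Ga/\sqrt n,u\rangle}{|a|^2}\ \longrightarrow\ \frac{\mathbb E[sN\sin(sN)]}{2s^2}=\kappa.$$
Adding an independent Gaussian component along $a$ changes this coefficient by $o_P(1)$. Hence
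$$y=(1+o_P(1))\,a+\mathbf N/\kappa+b\mathbf 1, \tag{9}$$
where $\mathbf N$ is a standard Gaussian vector independent of $(t,o,G',\eta)$.

Similarly, $h$ depends on $G'$ only through $G't$ and $G'o$. So the component of $y'$ orthogonal to $t$ and $o$ is $|h|/\sqrt n$ times a standard Gaussian vector in that subspace. The coefficients along $t$ and $o$ are $\langle A,h\rangle/|t|^2$ and $\langle O,h\rangle/|o|^2$.

By (9) and the law of large numbers, these coefficients converge to $g_t$ and $g_o=0$, and $|h|^2/n\to\delta^2$. Admissibility of $f$ and Hölder's inequality allow the factor $1+o_P(1)$ to be dropped in these averages. Thus
$$y'=(g_t+o_P(1))\,t+o_P(1)\,o+(\delta+o_P(1))\,\mathbf N', \tag{10}$$
with $\mathbf N'$ standard Gaussian and independent of $(t,o)$.

The entries of $o$ are at most the constant $(R+1)T$, so the middle term in (10) tends to zero in every coordinate uniformly. The entries of $t$ and $a$ are subgaussian with absolute constants. By (8)–(10), the input is outlier-free with probability $1-o(1)$, after enlarging $B_0(f)$. Moreover, $F\to8m_\sigma/\Gamma$ in probability.

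The two limits are at least $8$ apart. By Chebyshev's inequality, thresholding a $1$-accurate sketch at their midpoint recovers $\sigma$ with probability at least $8/9-o(1)$.

**Step 6: a small sketch cannot recover the label.** Suppose that $S\le d^{2-\gamma}$. With probability $1-o(1)$, all entries of $G/\sqrt n$ and $GG'/n$ are at most $(\log n)/\sqrt n$ in magnitude. Fix such $G,G'$.

Let $M$ be the message and $V=(M,\omega,j)$. The decoder sees only $(V,D)$, and $(z,V)$ is independent of $(\sigma,t,o,\eta,u)$. Since the columns of $Z$ are independent,
$$I(z;V)=\frac1n\sum_{j}I(Ze_j;M\mid\omega)\le S/n.$$
The positive part of the information density of $(z,V)$ has mean at most $S/n+1$ bits. Replace $V$ by a new symbol whenever this density exceeds $10(S/n+1)$. By Markov's inequality, this happens with probability at most $1/10$. The resulting channel $z\mapsto\tilde V$ is $c$-bounded with
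$$c=10S/n+11=O(n^{1-\gamma}),$$
where $Q_0$ is the equal mixture of the law of $V$ and the new symbol.

We compare the laws of $(\tilde V,D)$ under the two labels by changing one variable at a time, conditional on the others.

- Given $(t,o)$, replace the law (7) of each $\eta_i$ by $\varphi$. The difference is supported on $[-1,1]$ and annihilates polynomials of degree at most $R$. Lemma A.2 applies with $\lambda_l=G_{li}/\sqrt n$.
- After these replacements, $\eta$ is independent of $(t,o)$, and $u$ depends on $(t,o)$ only through $t+o$. Change the law of each $t_i+o_i$ from that under $\Pi_+$ to that under $\Pi_-$. By Step 2, Lemma A.2 applies with $\lambda_l=(GG')_{li}/n$.
- Restore the laws (7), as in the first group of changes.

Each of these $3n$ changes costs $O\big((n^{-\gamma/2}\log n)^{R+1}\big)=o(1/n)$ in total variation. So no rule recovers $\sigma$ from $(V,D)$ with probability above $1/2+1/10+o(1)$. This contradicts Step 5. ∎

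### A.4 Proof of Theorem 3.4

Every continuous function $f$ with $f(t)e^{-t^2/B^2}\to0$ at infinity can be approximated by polynomials in the supremum norm with weight $e^{-t^2/B^2}$ [17]. Choose a polynomial $P$, of degree at most $k$ for some $k\ge2$, with
$$|f(t)-P(t)|\le\frac{\varepsilon}{8B}e^{t^2/B^2}\quad\text{for all }t.$$
By (1), replacing $f$ by $P$ in the second layer changes $F$ by at most $\varepsilon/4$.

Round $W_1,b_1$ to multiples of $d^{-3}$. On an outlier-free input, each entry of $y_1$ changes by $O(d^{-2})$. By admissibility, each entry of $y_2$ then changes by $o(1/d)$, so the output changes by $o(1)$.

Run ANS on this modified network, evaluating $f$ directly on the sampled first-layer neurons. At that layer, $g$ is deterministic with polylogarithmic entries. The steps in A.1 give an unbiased estimate of the modified output with variance at most $(d/m)^k\,\mathrm{polylog}(d)/d$. For $m=\lceil d^{1-1/(2k)}\rceil$, this variance is $o(1)$, and the size and time are $O(d^{2-1/(3k)})$. ∎

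## Appendix B: Limitations

The results are asymptotic in the width, and the constants and logarithmic factors grow quickly with depth. Accuracy is guaranteed for each fixed outlier-free input and for the averaged output, not for individual hidden neurons or adaptively chosen inputs. The lower bounds are worst-case bounds on size, so they do not exclude savings for particular trained models. For polynomial activations, the exponent is proved optimal among unbiased sketches. Whether bias can improve it remains open.
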